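# A randomized penalty-free algorithm with vanishing KKT residuals for regular $C^1$ equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Dong and Kong gave a filter method for equality constrained optimization that uses neither a penalty parameter nor objective values. They showed that its KKT residual vanishes along a subsequence. In this paper the same conclusion is obtained for a new algorithm of this kind, without second derivatives and without an assumption on the restoration phase. With one randomly placed gradient evaluation per iteration, the residual almost surely vanishes along the whole sequence. We assume bounded and uniformly continuous first derivatives, an objective bounded below, uniformly full rank Jacobians, and the usual bounds on the model matrices, which may be the identity.

Randomization is necessary under these assumptions. With at least two degrees of freedom, no deterministic method without objective values can guarantee the full limit, if its steps are bounded or if all its evaluation points count as iterates. The counterexample has unbounded iterates. An iteration bound is also proved, together with local quadratic convergence under second order conditions.

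**Keywords:** equality constrained optimization, penalty-free method, objective-function-free method, randomization, global convergence.

## 1. Introduction

A method for constrained optimization must weigh progress in the objective against progress in feasibility. Penalty-free methods do so without a weighting parameter. When objective values are expensive or unreliable, it is natural to ask what such a method can guarantee without them.

Fletcher and Leyffer [6] introduced filters as a substitute for merit functions. Wächter and Biegler [13] analyzed a line search filter method and obtained feasible limit points, at least one of which is stationary. Gonzaga, Karas and Vanti [7] gave a filter method all of whose accumulation points are stationary. These methods compare objective values.

Pei, Dong and Kong [12] avoided objective values by building the filter from the constraint violation $\theta$ and the criticality measure $\chi$. Their main result [12, Theorem 3.2] is

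$$\lim_{k\to\infty}\theta(x_k)=0,\qquad \liminf_{k\to\infty}\chi(x_k)=0.\tag{1}$$

It requires twice continuously differentiable functions, a restoration phase that always succeeds, and model matrices with $(\nabla^2_{xx}L-H_k)d=O(\|d\|^2)$. Read for all small $d$, the last condition makes $H_k$ the exact Hessian of the Lagrangian. The assumed positive definiteness of the reduced $H_k$ is then a restriction on the problem. Their algorithm needs such a condition: for $f(u,w)=\cos u$, $c(u,w)=w$, $x_0=(0.1,0)$ and $H_0=I$, every trial step increases $\chi$ and the line search never ends.

The closest later work is the ADSWITCH method of Gratton and Toint [8], which also needs no penalty parameter and no objective values. For bounded and Lipschitz continuous first derivatives, its average residual is $O(k^{-1/2})$, and the estimates in [8] imply that the residual tends to zero. Related methods treat inequality constraints [1] and stochastic gradients [9]. Dimou and O'Neill [5] obtain faster rates with second derivatives.

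In this paper we ask whether

$$\lim_{k\to\infty}\theta(x_k)=0,\qquad \lim_{k\to\infty}\chi(x_k)=0\tag{2}$$

can be guaranteed without objective values when the first derivatives are merely uniformly continuous, with an unknown modulus. We assume that these derivatives are bounded and that the objective is bounded below on the iterates. We also keep the uniform bounds of [12] on the Jacobians and model matrices (Assumptions G in Section 3). The results are as follows.

- A deterministic version of our algorithm satisfies (1), with no relation between $H_k$ and a Hessian and no assumption on restoration (Theorem 3.1).
- The randomized version satisfies (2) almost surely, at the iterates and at all other evaluation points (Theorem 3.2). This is the main result. It comes with a bound on the total number of iterations whose residual exceeds a tolerance.
- With at least two degrees of freedom, no deterministic method without objective values guarantees (2), if its steps are bounded or if it evaluates only at its iterates (Theorem 4.1). This holds even for linear constraints and with access to derivatives of all orders.
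- Near a second order sufficient solution, with Lipschitz second derivatives and accurate $H_k$, the error is squared from one optimality iteration to the next (Theorem 5.1).

The lower bound on the objective is not assumed in [12]. It is automatic for bounded iterates, and a linear objective shows that it is needed once the Hessian condition is dropped.

The main difference from earlier filters is that ours prohibits step sizes at given levels of $\chi$, instead of prohibiting points. The steps that cause it to grow have finite total length. A random test transfers this bound to the steps that increase the objective unnoticed.

Several ingredients are borrowed. Switching conditions and restoration come from [13]. The alternation of two kinds of steps, and a safeguard of AdaGrad type, are modeled on [8]. Sampling a gradient at a random point of a segment, in place of a difference of values, is used in nonsmooth optimization by Zhang et al. [14] and Cutkosky, Mehta and Orabona [4]. Hiding increases of the objective between evaluation points is a known device for finite complexity lower bounds. See [3, 10, 15] for separations of deterministic and randomized methods in that setting. Theorem 4.1 concerns the infinite run on one fixed problem, during which a method can return and discover what was hidden.

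Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 shows that randomization is necessary. Section 5 treats local convergence.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A subscript $k$ on a function denotes its value at $x_k$.

## 2. A step size filter approach

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{3}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, are continuously differentiable. Write $g=\nabla f$, let $A=\nabla c$ be the transposed Jacobian, and put $L(x,y)=f(x)-y^Tc(x)$. Define

$$\theta(x)=\|c(x)\|,\qquad \chi(x)=\min_y\|g(x)-A(x)y\|.$$

The KKT points of (3) are the common zeros of $\theta$ and $\chi$.

Suppose $A_k$ has full column rank. Let $y_k$ attain the minimum in $\chi_k$, and let the columns of $N_k$ be an orthonormal basis of the null space of $A_k^T$. Then $\chi_k=\|N_k^Tg_k\|$. Choose a symmetric $H_k$ with $N_k^TH_kN_k$ positive definite, as any measurable function of the history of the run. As in the null space method [11], set

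$$v_k=-A_k(A_k^TA_k)^{-1}c_k,\qquad t_k=-N_k(N_k^TH_kN_k)^{-1}N_k^Tg_k,\qquad \tau_k=-g_k^Tt_k.\tag{4}$$

Then $c_k+A_k^T(v_k+\alpha t_k)=0$ for every $\alpha$.

The intervals $[2^\ell,2^{\ell+1})$, $\ell\in\mathbb Z$, are called *levels*. The filter is a set of prohibited pairs

$$\mathcal F=\{(\chi,\alpha):\alpha>\bar\alpha(\chi)\},$$

where $\bar\alpha:(0,\infty)\to(0,1]$ is constant on each level. Initially $\bar\alpha\equiv1$. To *augment the filter at $\chi$* means to halve $\bar\alpha$ on the level containing $\chi$.

The type of iteration $k$ is decided by the switching condition

$$\chi_k>0\quad\text{and}\quad 4(1+\|g_k\|)\|v_k\|\le\bar\alpha(\chi_k)\tau_k.\tag{5}$$

If (5) fails, we perform a *restoration iteration*. It uses the largest $\beta_k\in\{1,\frac12,\frac14,\dots\}$ such that

$$\theta(x_k+\beta_kv_k)\le(1-\beta_k/2)\theta_k.\tag{6}$$

If (5) holds, we perform an *optimality iteration*, with a step $s_k=v_k+\alpha_kt_k$.

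An optimality iteration $j$ is tested only when the next optimality iteration, denoted $j^+$, begins. Put $d_j=x_{j^+}-x_j$, and let $D_j$ be the sum of $\alpha_i\tau_i$ over the optimality iterations $i\le j$. For a number $U_j\in[0,1]$, the tests are

$$\theta(x_j+s_j)\le\min\{\theta_{\max},\alpha_j\tau_j\},\tag{7a}$$

$$g(x_j+U_jd_j)^Td_j\le-\tfrac14\alpha_j\tau_j,\tag{7b}$$

$$\alpha_jD_j\le\Gamma.\tag{7c}$$

The vector $d_j$ includes the restoration steps that follow $s_j$. Hence (7b) also accounts for their effect on $f$, and no penalty parameter is needed.

**Algorithm II**

**Given** a starting point $x_0$ and constants $\theta_{\max}\in(\theta(x_0),\infty)$, $\Gamma\in(0,\infty]$.

**Initialize** $\bar\alpha\equiv1$ and $k=0$.

**Loop** until $\theta_k=\chi_k=0$:

1. Choose $H_k$ and compute (4).
2. If (5) fails, set $x_{k+1}=x_k+\beta_kv_k$ with $\beta_k$ from (6), and go to Step 5.
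3. If there was an earlier optimality iteration, let $j$ be the latest one and select $U_j$. If one of (7a)–(7c) fails, augment the filter at $\chi_j$.
4. Set $\alpha_k=\bar\alpha(\chi_k)$ and $s_k=v_k+\alpha_kt_k$. If $\theta(x_k+s_k)\le\theta_{\max}$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
5. Increase $k$ by one.

In the *randomized version*, each $U_j$ is drawn uniformly from $[0,1]$, independently of the past. The algorithm halts if it meets a rank deficient $A_k$, which (G4) below excludes.

**Lemma 2.1.** *As long as $A_k$ has full column rank, Algorithm II is well defined and $\theta_k\le\theta_{\max}$.*

*Proof.* If $\theta_k=0$ and $\chi_k>0$, then (5) holds. So $\theta_k>0$ in a restoration iteration. Since $c(x_k+\beta v_k)=(1-\beta)c_k+o(\beta)$, condition (6) holds for all small $\beta$. The bound on $\theta_k$ follows from (6) and Step 4. □

## 3. Global convergence

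We use the following index sets.

- $\mathcal R$: the restoration iterations.
- $\mathcal T$: the optimality iterations.
- $\mathcal T'$: those $k\in\mathcal T$ for which $k^+$ exists. At most one element of $\mathcal T$ is omitted.
- $\mathcal Z$: those $k\in\mathcal T'$ that fail one of the tests (7).

Put $D=\sum_{k\in\mathcal T}\alpha_k\tau_k\in[0,\infty]$. Statements about limits refer to runs that do not stop at a KKT point.

**Assumptions G.** A run satisfies Assumptions G if the following hold, with positive constants that may depend on the run.

(G1) The iterates and trial points lie in a convex set $\mathcal C$ on which $g$ and $A$ are bounded and uniformly continuous. Moreover, $\Delta:=f(x_0)-\inf_kf(x_k)<\infty$.

(G2) $\|H_k\|\le M_H$ for all $k$.

(G3) $\lambda_{\min}(N_k^TH_kN_k)\ge\lambda_H$ for all $k$.

(G4) $\sigma_{\min}(A_k)\ge M_A$ for all $k$.

Conditions (G2)–(G4) are those of [12], and $H_k=I$ satisfies (G2) and (G3). Given these three conditions, (G1) holds whenever the iterates are bounded. In particular, if $\{x:\theta(x)\le\theta_{\max}\}$ is bounded and $A$ has full rank there, every run with $H_k=I$ satisfies Assumptions G.

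The criticality measure of [12] uses the multiplier of the quadratic subproblem. Under Assumptions G it lies between $\chi_k$ and a constant multiple of $\theta_k+\chi_k$. So (1) and (2) have the same meaning for both measures.

Call $M\ge1$ *admissible* for a run if both of the following hold:

- $M$ bounds $\|g\|$ and $\|A\|$ on $\mathcal C$, as well as $M_H$, $1/\lambda_H$, $1/M_A$, $\theta_{\max}$ and $1/\theta_{\max}$.
- $\|A(x)-A(x')\|\le M_A/2$ for all $x,x'\in\mathcal C$ with $\|x-x'\|\le1/M$.

Under Assumptions G, all large $M$ are admissible. Whenever these assumptions are in force we fix such an $M$ and set

$$K=10M^3,\qquad \kappa=\frac1{56M^4}.$$

The letter $C$ denotes constants that depend only on $M$. From (4) and $c_k=-A_k^Tv_k$,

$$\chi_k\le M,\qquad \frac{\theta_k}M\le\|v_k\|\le\frac{\theta_k}{M_A}\le M\theta_k,\qquad \|t_k\|\le M\chi_k,\qquad \frac{\chi_k^2}M\le\tau_k\le M\chi_k^2.\tag{8}$$

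Let $\mu(h)$ be the supremum of $\|g(x)-g(x')\|$ and $\|A(x)-A(x')\|$ over $x,x'\in\mathcal C$ with $\|x-x'\|\le h$. Then $\mu\le2M$, and $\mu(h)\to0$ as $h\to0$. For $\epsilon>0$ define

$$r(\epsilon)=\sup\{h:\mu(h)\le\epsilon\},\qquad \varphi(\epsilon)=\epsilon\min\{\epsilon,\ r(\kappa\epsilon/2)\},\tag{9}$$

and put $\varphi(0)=0$. The function $\varphi$ is nondecreasing, and it is positive for $\epsilon>0$. The algorithm uses none of these quantities.

We begin with estimates for the two kinds of iteration.

**Lemma 3.1.** *Under Assumptions G, every $k\in\mathcal R$ satisfies*

$$\|x_{k+1}-x_k\|\le2M(\theta_k-\theta_{k+1}),\qquad \theta_k\le4M^3(\theta_k-\theta_{k+1}).$$

*Proof.* By (8), $\|v_k\|\le M^2$. If $\beta\le M^{-3}$, then $\|\beta v_k\|\le1/M$, so

$$\theta(x_k+\beta v_k)\le(1-\beta)\theta_k+\tfrac12M_A\beta\|v_k\|\le(1-\beta/2)\theta_k.$$

Hence $\beta_k\ge1/(2M^3)$. Both claims now follow from $\theta_k-\theta_{k+1}\ge\beta_k\theta_k/2$ and $\|v_k\|\le M\theta_k$. □

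**Lemma 3.2.** *Under Assumptions G, every $k\in\mathcal T$ satisfies*

$$g_k^Ts_k\le-\tfrac12\alpha_k\tau_k,\quad \|s_k\|\le2M\alpha_k\chi_k,\quad \theta_k\le M\alpha_k\tau_k,\quad \max\{\theta_k,\theta_{k+1}\}\le4M^2\alpha_k\chi_k.$$

*If $k\in\mathcal T'$, then also $\|d_k\|\le K\alpha_k\chi_k$.*

*Proof.* The filter is augmented at most once between the check of (5) and Step 4. Thus

$$2(1+\|g_k\|)\|v_k\|\le\alpha_k\tau_k\le\alpha_k\|g_k\|\|t_k\|.$$

This gives $g_k^Tv_k\le\alpha_k\tau_k/2$, $\|v_k\|\le\alpha_k\tau_k/2$ and $\|v_k\|\le\alpha_k\|t_k\|/2$. With (8), we obtain the first three bounds and $\theta_k\le M^2\alpha_k\chi_k$.

Since $c_k+A_k^Ts_k=0$,

$$\theta(x_k+s_k)\le\mu(\|s_k\|)\|s_k\|\le4M^2\alpha_k\chi_k.\tag{10}$$

As $x_{k+1}$ is $x_k$ or $x_k+s_k$, the fourth bound follows. Finally, Lemma 3.1 gives $\|x_{k^+}-x_{k+1}\|\le2M\theta_{k+1}$. Therefore $\|d_k\|\le(2M+8M^3)\alpha_k\chi_k\le K\alpha_k\chi_k$. □

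Call $k\in\mathcal T'$ *short* if $\mu(K\alpha_k\chi_k)\le\kappa\chi_k$.

**Lemma 3.3.** *Under Assumptions G, a short iteration $k$ satisfies (7a), and it satisfies (7b) for every value of $U_k$.*

*Proof.* By (10) and Lemma 3.2, $\theta(x_k+s_k)\le2\kappa M\alpha_k\chi_k^2$. This is at most $2\kappa M^2\alpha_k\tau_k\le\alpha_k\tau_k$, and also at most $2\kappa M^3\le\theta_{\max}$. So (7a) holds and $x_{k+1}=x_k+s_k$. By Lemma 3.1,

$$\|d_k-s_k\|\le2M\theta_{k+1}\le4\kappa M^3\alpha_k\tau_k.$$

Moreover, $\mu(\|d_k\|)\|d_k\|\le\kappa K\alpha_k\chi_k^2\le10\kappa M^4\alpha_k\tau_k$. For $u\in[0,1]$ it follows that

$$g(x_k+ud_k)^Td_k\le g_k^Ts_k+M\|d_k-s_k\|+\mu(\|d_k\|)\|d_k\|\le\left(-\tfrac12+14\kappa M^4\right)\alpha_k\tau_k=-\tfrac14\alpha_k\tau_k.\qquad\square$$

The next lemma depends only on the form of the filter.

**Lemma 3.4.** *On every run and for every $M\ge1$,*

$$\sum_{k\in\mathcal Z,\ \chi_k\le M}\alpha_k\chi_k\le8M.$$

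*Proof.* The filter does not change between the choice of $\alpha_k$ and the test of iteration $k$. So the successive $k\in\mathcal Z$ with $\chi_k\in[2^\ell,2^{\ell+1})$ have $\alpha_k=1,\frac12,\frac14,\dots$. They contribute at most $2^{\ell+2}$. Sum over the $\ell$ with $2^\ell\le M$. □

For $k\in\mathcal T'$, let $\pi_k$ be the Lebesgue measure of the set of values of $U_k$ for which (7b) fails. On every run, define

$$\Pi_M=\frac1M\sum_{k\in\mathcal T',\ \chi_k\le M}\pi_k\alpha_k\chi_k.\tag{11}$$

This sum controls the increases of $f$, whether or not the tests detect them.

**Lemma 3.5.** *Under Assumptions G, $D\le4\Delta+C(1+\Pi_M)$.*

*Proof.* For $k\in\mathcal T'$ we have

$$f(x_{k^+})-f(x_k)=\int_0^1g(x_k+ud_k)^Td_k\,du.$$

The integrand is at most $-\alpha_k\tau_k/4$ outside a set of measure $\pi_k$. By Lemma 3.2 it is everywhere at most $MK\alpha_k\chi_k$. Since $\tau_k/4\le MK\chi_k$ by (8),

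$$f(x_{k^+})-f(x_k)\le-\tfrac14\alpha_k\tau_k+2MK\pi_k\alpha_k\chi_k.\tag{12}$$

We may assume that $\mathcal T$ is nonempty. Its first element $j$ satisfies $\|x_j-x_0\|\le2M\theta_0$ by Lemma 3.1, so $f(x_j)\le f(x_0)+2M^3$. An element of $\mathcal T\setminus\mathcal T'$ contributes at most $M^3$ to $D$. Summing (12) gives

$$D\le4\Delta+9M^3+8M^2K\,\Pi_M.\qquad\square$$

**Lemma 3.6.** *Under Assumptions G, if $D<\infty$, then*

$$\sum_k\theta_k\le C(1+D),\qquad \sum_k\varphi(\chi_k)\le C(1+D)(1+D/\Gamma).$$

*In particular, (2) holds.*

*Proof.* Lemma 3.2 gives $\sum_{k\in\mathcal T}\theta_k\le MD$. Summing Lemma 3.1 over each maximal block of restoration iterations gives

$$\sum_{k\in\mathcal R}\theta_k\le4M^3\Big(\theta_0+\sum_{k\in\mathcal T}\theta_{k+1}\Big).$$

If $k\in\mathcal T'\setminus\mathcal Z$, then $\theta_{k+1}\le\alpha_k\tau_k$ by (7a). By Lemmas 3.2 and 3.4, the other $k\in\mathcal T$ contribute at most $4M^2(8M+M)$ to the inner sum. This proves the first bound.

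Next we show that, at every moment of the run and for every $\chi>0$,

$$\varphi(\chi)\le(4K+2D/\Gamma)\,\bar\alpha(\chi)\chi^2.\tag{13}$$

This is clear if $\bar\alpha(\chi)=1$. Otherwise $\bar\alpha(\chi)=\alpha_j/2$ for some $j\in\mathcal Z$ with $\chi/2<\chi_j<2\chi$.

If $j$ failed (7c), then $\alpha_j>\Gamma/D$, and (13) follows from $\varphi(\chi)\le\chi^2$. If it failed (7a) or (7b), then $j$ is not short, by Lemma 3.3. In that case $\mu(2K\alpha_j\chi)>\kappa\chi/2$. Hence

$$r(\kappa\chi/2)\le2K\alpha_j\chi=4K\bar\alpha(\chi)\chi,$$

and (13) follows again.

For $k\in\mathcal T$, the filter in Step 4 satisfies $\bar\alpha(\chi_k)\chi_k^2\le M\alpha_k\tau_k$. For $k\in\mathcal R$ with $\chi_k>0$, the failure of (5) gives

$$\bar\alpha(\chi_k)\chi_k^2\le4M(1+M)\|v_k\|\le8M^3\theta_k.$$

Insert these estimates in (13) and sum to get the second bound. Since $\varphi$ is nondecreasing and positive on $(0,\infty)$, (2) follows. □

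We can now obtain the conclusion of [12, Theorem 3.2] without randomization.

**Theorem 3.1.** *Let $\Gamma<\infty$, and let the numbers $U_k\in[0,1]$ be arbitrary. Every run that satisfies Assumptions G satisfies (1). If $g$ and $A$ are also Lipschitz continuous on $\mathcal C$, then $\sum_k(\theta_k+\chi_k^2)<\infty$.*

*Proof.* If $D<\infty$, both claims follow from Lemma 3.6. For the second, note that $\mu(h)\le\Lambda h$ with $\Lambda>0$ implies $\varphi(\epsilon)\ge\epsilon^2\min\{1,\kappa/(2\Lambda)\}$.

Suppose $D=\infty$, so that $\mathcal T=\mathcal T'$ is infinite. For $k\in\mathcal T\setminus\mathcal Z$ we have $\alpha_k\le\Gamma/D_k$. Together with Lemma 3.4, this gives $\alpha_k\chi_k\to0$ along $\mathcal T$. Restoration iterations decrease $\theta$, so Lemma 3.2 yields $\theta_k\to0$.

By Lemma 3.5, $\Pi_M=\infty$. Short iterations have $\pi_k=0$, so infinitely many $k\in\mathcal T$ are not short. Along them,

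$$\kappa\chi_k<\mu(K\alpha_k\chi_k)\to0.$$

This proves (1).

Finally, let $\mu(h)\le\Lambda h$. An iteration that is not short has $\alpha_k>\kappa/(K\Lambda)$. Since $D_k\to\infty$, all but finitely many such iterations fail (7c). Lemma 3.4 then gives $\Pi_M<\infty$, a contradiction. So $D=\infty$ cannot occur in the Lipschitz case. □

The Lipschitz statement is of the same kind as the results of [8]. To reach (2) for an arbitrary modulus we use the random test. The following lemma does not require Assumptions G.

**Lemma 3.7.** *In the randomized version, $\mathbb E\exp(\Pi_M/2)\le e^8$ for every fixed $M\ge1$.*

*Proof.* Number the executions of the tests (7) by $i=1,2,\dots$. Suppose the $i$th one concerns an iteration $k$ with $\chi_k\le M$. Put $b_i=\alpha_k\chi_k/M\in[0,1]$ and $\rho_i=\pi_k$, and let $I_i$ be the indicator that (7b) fails. If $\chi_k>M$, or if there is no $i$th execution, put $b_i=\rho_i=I_i=0$.

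Let $\mathcal G_i$ be the history just before the $i$th draw. Both $b_i$ and $\rho_i$ are $\mathcal G_i$-measurable, because $d_k$ is known before $U_k$ is drawn. Also $\mathbb P(I_i=1\mid\mathcal G_i)=\rho_i$. Since $1-e^{-b}\ge b/2$ on $[0,1]$,

$$\mathbb E\big[e^{-b_iI_i}\mid\mathcal G_i\big]=1-\rho_i(1-e^{-b_i})\le e^{-\rho_ib_i/2}.$$

Successive conditioning gives, for every $N$,

$$\mathbb E\exp\Big(\sum_{i\le N}\big(\rho_ib_i/2-b_iI_i\big)\Big)\le1.$$

By Lemma 3.4, $\sum_ib_iI_i\le8$ on every run. Since $\Pi_M=\sum_i\rho_ib_i$, monotone convergence completes the proof. □

These lemmas give the main result.

**Theorem 3.2.** *Consider the randomized version of Algorithm II with any $\Gamma\in(0,\infty]$.*

*(a) With probability one, if the run satisfies Assumptions G, then*

$$\lim_{k\to\infty}\theta(x_k)=0\qquad\text{and}\qquad\lim_{k\to\infty}\chi(x_k)=0,$$

*and every limit point is a KKT point. The same limits hold along the sequence of all points at which the algorithm makes an evaluation.*

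*(b) Fix $M\ge1$ and $\delta\in(0,1)$. Outside an event of probability at most $\delta$, every run that satisfies Assumptions G with $M$ admissible obeys*

$$\sum_k\theta_k\le CV,\qquad \sum_k\varphi(\chi_k)\le CV(1+V/\Gamma),\qquad V:=1+\Delta+\log(1/\delta),$$

*where $C$ depends only on $M$.*

*Proof.* By Lemma 3.7 and Markov's inequality, $\Pi_M\le16+2\log(1/\delta)$ with probability at least $1-\delta$. Lemmas 3.5 and 3.6 give (b).

With probability one, $\Pi_M<\infty$ for all integers $M\ge1$. On a run that satisfies Assumptions G, one of these integers is admissible. So $D<\infty$ and (2) holds. At a limit point, $A$ has full rank by (G4). Thus $\chi$ is continuous there, and the point is a KKT point.

The other evaluation points have the form $x_k+\beta v_k$, $x_k+s_k$ or $x_k+U_kd_k$, and there are finitely many for each $k$. Such a point $x$ lies in $\mathcal C$, within distance $h_k=K(\theta_k+\chi_k)$ of $x_k$. Since $\|y_k\|\le M^2$,

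$$\theta(x)\le\theta_k+Mh_k,\qquad \chi(x)\le\chi_k+(1+M^2)\mu(h_k).$$

Both right-hand sides tend to zero. □

Take $\Gamma=\infty$ in (b). Then, for all $\epsilon_c,\epsilon>0$ simultaneously,

$$\#\{k:\theta_k>\epsilon_c\ \text{or}\ \chi_k>\epsilon\}\le CV\Big(\frac1{\epsilon_c}+\frac1{\varphi(\epsilon)}\Big).$$

Each iteration uses at most two gradients, one Jacobian and $C$ constraint values.

If $g$ and $A$ are Hölder continuous with exponent $\nu\in(0,1]$, the bound is $O(\epsilon_c^{-1}+\epsilon^{-1-1/\nu})$ for $\epsilon\le1$. This order in $\epsilon$ is known for reaching a first $\epsilon$-stationary point of an unconstrained problem with objective values [2]. Here it bounds the number of all iterations above the tolerance during the entire run.

## 4. Necessity of randomization

Let $n-m\ge2$, and denote the first two coordinates of $x$ by $(u,w)$. Let $\mathcal P$ be the class of problems (3) with the following properties:

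- The starting point is $x_0=0$, and $c(x)$ consists of the last $m$ coordinates of $x$.
- The objective is $f(x)=F(u,w)$, where $F\in C^\infty(\mathbb R^2)$ is bounded below.
- The gradient $\nabla F$ is uniformly continuous, and $\|\nabla F\|\le3$.

On this class $\chi(x)=\|\nabla F(u,w)\|$. Every run of Algorithm II with $H_k=I$ satisfies Assumptions G.

A *deterministic method without objective values* generates iterates $x_0,x_1,\dots$ and makes finitely many evaluations between consecutive iterates. An evaluation at $x$ returns the germ of $(g,c)$ at $x$, and therefore all derivatives of $f$ of positive order. Each action is determined by the previous answers. A method that stops is regarded as repeating its last iterate.

Some restriction on the iterates is needed, since a method could simply report the best point found so far. We require one of the following on $\mathcal P$.

(i) The method evaluates only at iterates that it has already generated. Its steps may be arbitrary.

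(ii) There is a constant $B\ge1$ such that $\|x_{k+1}-x_k\|\le B$ always holds. The evaluation points may be arbitrary.

**Theorem 4.1.** *Let $n-m\ge2$. Suppose a deterministic method without objective values satisfies (i) or (ii), and has $\liminf_k\chi(x_k)=0$ on every problem in $\mathcal P$. Then there is a problem in $\mathcal P$ on which $\chi(x_k)\ge1$ for infinitely many $k$. In particular, no deterministic method of type (i) or (ii) without objective values satisfies (2) on all of $\mathcal P$.*

*Proof.* We place infinitely many hills across the path of the method. Each has a gentle ascent hidden between the evaluation points, followed by a steep descent. The variable $u$ keeps the hills from creating stationary points that the method could find later.

*Step 1: the form of the objective.* In case (i) put $B=1$. Let $a(s)=\log(1+e^{-s})$. Then $a>0$, and $a'$ is increasing and Lipschitz continuous with values in $(-1,0)$.

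Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $|\zeta'|\le2$. Put $b(w)=\zeta(|w|-B)$. This function is smooth, equals $1$ on $[-B,B]$, vanishes outside $(-B-1,B+1)$, and has $\int b\le4B$.

We construct

$$F_0=a(u)+a(w),\qquad F_i=F_{i-1}+\zeta_i(u)p_i(w),\qquad \zeta_i(u)=\zeta\Big(\frac{u-X_i}{16B}\Big),$$

where $p_i$, $e_i$ and $q_i$ are smooth functions supported in a compact interval $J_i$, and

$$p_i'=e_i-q_i,\quad 0\le p_i\le8B,\quad 0\le e_i\le1/i,\quad 0\le q_i\le1,\quad |q_i'|\le4.\tag{14}$$

The intervals $J_i$ will be disjoint and will move to $+\infty$. Hence both partial derivatives of $F_i$ are at most $2$ in absolute value, and $F_i$ defines a problem in $\mathcal P$.

We also construct indices $0=k_0<k_1<\cdots$. Let $Q_i$ be the finite set of iterates and evaluation points produced on $F_i$ up to the moment when $x_{k_i}$ is generated. Thus $Q_0=\{x_0\}$.

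*Step 2: the method must cross a steep region.* Suppose stage $i-1$ is complete. Choose $W$ so that $J_1,\dots,J_{i-1}$ and the $w$-coordinates of $Q_{i-1}$ lie below $W-1$. For a smooth $q:\mathbb R\to[0,1]$ with compact support in $(W,\infty)$, define

$$F^q(u,w)=F_{i-1}(u,w)-\int_{-\infty}^wq.$$

This also defines a problem in $\mathcal P$. It agrees with $F_{i-1}$ near $Q_{i-1}$, so the two runs agree up to $x_{k_{i-1}}$.

Choose $X$ with $X\ge X_j+16B$ for all $j<i$, and let $T\in\mathbb R$. Since $\zeta_j'\le0$ and $p_j\ge0$,

$$\partial_uF^q\le a'(X)<0\quad\text{if }u\le X,\qquad \partial_wF^q=a'(w)-q(w)\le a'(T)<0\quad\text{if }u\ge X,\ w\le T.$$

So $\chi$ is bounded away from zero on every half-space $\{w\le T\}$. By the hypothesis on the method, its iterates on $F^q$ satisfy $\sup_kw_k=\infty$.

Put $R=W+8Bi+B+2$ and apply this with $q(w)=b(w-R)$. Let $k_i$ be the first index with $w_{k_i}\ge R$. Then $k_i>k_{i-1}$.

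In case (ii) we have $w_{k_i}\le R+B$, and we take $q_i=q$. In case (i) we take

$$q_i(w)=1-\big(1-q(w)\big)\big(1-b(w-w_{k_i}-B)\big).$$

Here $q_i=q$ on $(-\infty,R]$, because the second bump vanishes for $w\le R-1$ and $q=1$ on $[R-1,R]$. In case (i), all evaluations made before $x_{k_i}$ is generated have $w<R$. So replacing $q$ by $q_i$ does not change the run up to that moment.

In both cases the run on $F^{q_i}$ generates $x_{k_i}$, and

$$q_i(w_{k_i})=1,\qquad \int q_i\le8B,\qquad |q_i'|\le4,\qquad \operatorname{supp}q_i\subset[W+8Bi+1,\infty).$$

Let $Q\supseteq Q_{i-1}$ be the finite set of iterates and evaluation points of this run up to the generation of $x_{k_i}$.

*Step 3: hiding the ascent.* The interval $(W,W+8Bi+1)$ has length greater than $i\int q_i$. So it supports a smooth function $e_i$, with $0\le e_i\le1/i$ and $\int e_i=\int q_i$, that vanishes near the finitely many $w$-coordinates of $Q$. Define

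$$p_i(w)=\int_{-\infty}^w(e_i-q_i).$$

The support of $e_i$ lies to the left of that of $q_i$. Hence (14) holds with a compact interval $J_i\subset[W,\infty)$.

Choose $X_i$ larger than every $u$-coordinate of $Q$. Near each point of $Q$ we have $\zeta_i=1$ and $e_i=0$, so $\nabla F_i=\nabla F^{q_i}$ there. The method therefore produces the same points on $F_i$ up to $x_{k_i}$. Thus $Q_i=Q$, and

$$\partial_wF_i(u_{k_i},w_{k_i})=a'(w_{k_i})-1<-1.$$

*Step 4: the limit.* Let $F=F_0+\sum_i\zeta_ip_i$. The sum is locally finite and its terms have disjoint supports. So $F$ is smooth and positive, and $\|\nabla F\|\le3$. Write

$$\nabla F=\Big[\nabla F_0+\sum_i(\zeta_i'p_i,\,-\zeta_iq_i)\Big]+\sum_i(0,\,\zeta_ie_i).$$

By (14), the bracket has bounded derivatives and is Lipschitz continuous. The terms of the last series are uniformly continuous, have disjoint supports, and have norm at most $1/i$. That series therefore converges uniformly, and its sum is uniformly continuous. Hence $F$ defines a problem in $\mathcal P$.

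For each $i$, the later intervals $J_j$ lie strictly above the $w$-coordinates of $Q_i$, so $F=F_i$ near $Q_i$. The run on $F$ thus contains every $x_{k_i}$, and $\chi(x_{k_i})>1$ for all $i\ge1$. □

Algorithm II with $H_k=I$, $U_k\equiv1$ and $\Gamma<\infty$ is of type (ii) on $\mathcal P$, with $B=3$. So the lower limit in Theorem 3.1 cannot be replaced by a limit. The randomized version has the same bound on its steps, and it attains (2) almost surely at all evaluation points.

Objective values would also remove the obstruction. Replace (7b) by the test $f(x_{j^+})-f(x_j)\le-\alpha_j\tau_j/4$. Short iterations still pass it, and (12) holds with $\pi_k$ replaced by the indicator of $\mathcal Z$. Lemmas 3.4 and 3.6 then give (2) deterministically.

## 5. Local convergence

The local rate was left open in [12]. For Algorithm II, fast convergence follows because the filter permits a full step at every level that no earlier optimality iteration has visited.

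**Theorem 5.1.** *Let a run satisfy Assumptions G and (2), and let $x_*$ be a limit point with multiplier $y_*$. Suppose that:*

- *$f$ and $c$ have Lipschitz continuous second derivatives near $x_*$;*
- *$W_*=\nabla^2_{xx}L(x_*,y_*)$ is positive definite on the null space of $A(x_*)^T$;*
- *$\|H_k-W_*\|=O(\|x_k-x_*\|)$ for $k\in\mathcal T$.*

*Then $x_k\to x_*$. If $\mathcal T$ is infinite, then for all large $k\in\mathcal T$,*

$$\alpha_k=1\qquad\text{and}\qquad\max_{k<i\le k^+}\|x_i-x_*\|=O(\|x_k-x_*\|^2).$$

*If $\mathcal T$ is finite, then $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.*

*Proof.* The Jacobian of $(x,y)\mapsto(g(x)-A(x)y,\,c(x))$ is nonsingular at $(x_*,y_*)$. The least squares multiplier is Lipschitz continuous near $x_*$. So there is $\gamma>0$ such that, on a ball around $x_*$,

$$\gamma\|x-x_*\|\le\theta(x)+\chi(x)\le\gamma^{-1}\|x-x_*\|.\tag{15}$$

By (2), (8) and Lemma 3.2, the steps tend to zero. By (15), only finitely many iterates lie between this ball and the concentric ball of half the radius. The iterates therefore eventually stay in the smaller ball, and (15) gives $x_k\to x_*$.

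Suppose $\mathcal T$ is finite. For large $k$ we have $\theta(x_k+v_k)=O(\theta_k^2)$, so $\beta_k=1$. Lemma 3.1 and (15) give

$$\|x_{k+1}-x_*\|\le2M\theta_{k+1}=O(\|x_k-x_*\|^2).$$

Now suppose $\mathcal T$ is infinite, and let $k\in\mathcal T$ be large with $\alpha_k=1$. By Lemma 3.2 and (8), both $\theta_k$ and $\|v_k\|$ are $O(\chi_k^2)$. Hence $\|x_k-x_*\|$ and $\|y_k-y_*\|$ are $O(\chi_k)$. Also $\theta(x_k+s_k)=O(\chi_k^2)$, so $x_{k+1}=x_k+s_k$.

By (4), $N_k^T(g_k+H_kt_k)=0$. Thus $g_k-A_ky_k+H_kt_k=A_k\xi_k$ for some $\xi_k=O(\chi_k)$. Taylor's formula yields

$$g_{k+1}-A_{k+1}(y_k+\xi_k)=g_k-A_ky_k+H_kt_k-A_k\xi_k+O(\chi_k^2)=O(\chi_k^2).$$

By (15), $\|x_{k+1}-x_*\|=O(\chi_k^2)$. The following restoration steps have total length at most $2M\theta_{k+1}=O(\chi_k^2)$. This proves the claimed estimate for such $k$. It also gives $\chi_{k^+}=O(\chi_k^2)$, so $\chi_{k^+}\le\chi_k/2$ when $k$ is large.

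Since $0<\chi_k\to0$ along $\mathcal T$, there are arbitrarily large $k\in\mathcal T$ whose level is lower than that of every earlier optimality iteration. The filter has not been augmented on that level, so $\alpha_k=1$. We have just shown that $k^+$ then has a still lower level. By induction, all later optimality iterations take full steps. □

## 6. Conclusion

We have determined how far the global convergence theorem of [12] extends when the first derivatives are only uniformly continuous and objective values are unavailable. Under Assumptions G, a deterministic penalty-free algorithm attains the lower limit (1), and one random gradient test per iteration gives the full limit (2) almost surely. With at least two degrees of freedom, no deterministic method of type (i) or (ii) can guarantee the full limit.

The counterexample has unbounded iterates and no KKT point, so it gives no obstruction for bounded runs. The convergence results assume exact derivatives and uniformly full rank Jacobians. The numerical performance of the algorithm has not been tested.
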